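\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\bar{D}}

\title{A reflection law for duopoly preemption games with short decision periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the limits of the symmetric Markov equilibria of a duopoly investment game as the time between decisions vanishes. Demand is a geometric Brownian motion. Investing simultaneously is worse than following and no better than leading. The leader's payoff exceeds the follower's on $k$ bounded intervals, near which both are continuously differentiable and at whose ends they cross transversally. We prove that every limit of equilibrium values solves a free boundary problem with a new condition: wherever the value meets the leader's payoff inside a preemption interval, it is reflected like an elastic ball. Conversely, every nondegenerate solution of this problem is a limit, and every solution is a limit if the payoffs may be perturbed by amounts that vanish in $C^1$. If delay is costly for the leader on the preemption intervals, there are at most $3^k$ limits. In an explicit example, the continuous-time game has a continuum of symmetric Markov equilibria, but there are exactly three limits. In the two-technology model of Dahl and Stokkereit, the limit is unique.
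\end{abstract}

\section{Introduction}

This paper asks what two identical firms do in an investment game under uncertainty when they can act very often, but not continuously. We compare the answer with the predictions of the continuous-time theory.

Our starting point is Dahl and Stokkereit \cite{DS}. In their duopoly the follower can copy the leader's technology or try another one. As a result, the leader's payoff $L$ can exceed the follower's payoff $F$ on two disjoint intervals of demand. On these intervals the firms invest with the intensity $(L-F)/(L-C)$, where $C$ is the payoff from simultaneous investment. Dahl and Stokkereit show that their strategies admit no symmetric equilibrium, and they leave open how two equal firms would settle their roles in practice.

The intensities are meant to represent play on a very fine time grid. On an actual grid, symmetric equilibria exist. We therefore let the firms decide at the dates $0,\Delta,2\Delta,\dots$, and find the limits of the symmetric Markov equilibria as $\Delta\to0$. We allow any finite number of preemption intervals. We keep a particular feature of \cite{DS}: since imitation is cheaper than innovation, $C<F$ at every level of demand. We also assume $C\le L$, some smoothness, and that $L$ and $F$ cross transversally, see (A1)--(A2) below.

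The main result is Theorem \ref{main}. In the limit, each preemption interval is either a \emph{race}, where the value $V$ equals $F$, or a \emph{truce}, where $V\ge L$. During a truce the firms may randomize at a single level of demand, where $V$ touches $L$ with a kink. In continuous time this level can range over a whole interval. The discrete-time limit imposes the reflection law
\begin{equation}\label{law}
V'(z-)+V'(z+)=2L'(z),
\end{equation}
with an inequality in its place at the ends of the interval. We also prove the converse. Each nondegenerate solution of these conditions is a limit for the given payoffs, and each solution is a limit after a vanishing perturbation of the payoffs.

Thus the usual preemption equilibrium has a discrete-time foundation, while a continuum of other continuous-time equilibria may have none. Asymmetric equilibria are not studied.

\subsection{Literature overview}

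The intensities were introduced by Fudenberg and Tirole \cite{FT}. They were carried over to stochastic games by Thijssen, Huisman and Kort \cite{THK} and by Riedel and Steg \cite{RS}. The closest earlier result is that of Steg \cite{StegD}. He proves that in the deterministic game the preemption equilibrium is the limit of the unique symmetric equilibria on fine grids. We know of no earlier description of the limits when the state is a diffusion. The state can then return to earlier levels, and the grid equilibria need not be unique.

In continuous time, Steg \cite{StegS} and Steg and Thijssen \cite{ST} construct symmetric equilibria that combine preemption with a war of attrition. The paper \cite{StegS} also shows that preemption can sometimes be avoided where $L>F$. Stopping at a rate proportional to local time is studied for wars of attrition by D\'ecamps, Gensbittel and Mariotti \cite{DGM} and by Christensen and Schultz \cite{CS}, who discretize the state rather than time. Christensen and Oli\'u \cite{CO} construct families of such equilibria under a first-mover advantage, in a winner-takes-all game that lies outside our assumptions. Hence local-time equilibria as such are known. Our contribution is the law \eqref{law} that selects among them, and its sufficiency.

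Several tools are borrowed. The concave transformation is that of Dayanik and Karatzas \cite{DK}. Elastic bounces are known to arise as limits of penalized differential equations, see Benci and Giannoni \cite{BG}. Our equation is nonlocal, and we pass to the limit with an $L^1$ estimate in the manner of Brezis and Strauss \cite{BS} and the symmetrization used for vortex sheets by Delort \cite{Del} and Schochet \cite{Sch}. The index count extends the three-solutions argument in Amann \cite{Am}, and Lemma \ref{disp} adapts the idea of dispersing billiards \cite{Sin}.

\subsection{Structure of the paper}

Section \ref{model} sets up the game. Section \ref{values} describes the value functions in discrete and continuous time, and proves the estimates that link them. Section \ref{game} contains the main theorem, the convergence of play and two special cases. Section \ref{conclusion} concludes.

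\section{The model}\label{model}

Demand follows $dZ_t=\alpha Z_t\,dt+\sigma Z_t\,dB_t$ with $\sigma>0$, and the interest rate is $r>\max(\alpha,0)$. In the game $\Gamma_\Delta$, two firms observe demand at the dates $0,\Delta,2\Delta,\dots$ and decide simultaneously whether to invest. The game ends at the first investment. A firm that invests alone receives $L(Z)$ and its rival receives $F(Z)$. If both invest, each receives $C(Z)$. If nobody ever invests, both receive $0$. We make two assumptions.

\begin{itemize}
\item[(A1)] Each $\varphi\in\{L,F,C\}$ is continuous on $(0,\infty)$ and piecewise $C^2$ with finitely many pieces, and $|\varphi|+z|\varphi'|+z^2|\varphi''|\le c(1+z)$. Moreover, $C\le L$ and $C<F$.
\item[(A2)] The set $\{L\ge F\}$ is compact, $L$ and $F$ are $C^1$ near it, and $L'\ne F'$ wherever $L=F$.
\end{itemize}

Then $A=\{L>F\}$ consists of $k<\infty$ open intervals with disjoint closures, the \emph{preemption intervals}. We write $\ell=\min(L,F)$. The letter $c$ denotes constants that may change from line to line.

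\begin{remark}\label{DSrem}
In \cite{DS}, $C$ is affine, $F$ is the average of two optimal stopping values, and $L-C\ge0$ is the expected monopoly benefit. All three are piecewise linear combinations of powers of $z$. We have $C<F$ because a follower can copy a successful leader at a reduced cost. So (A1) holds. Assumption (A2) holds if $L$ and $F$ cross transversally and $L<F$ at the imitation threshold $z_H^*$ of \cite{DS}.
\end{remark}

We call $(L_n,F_n)$ an \emph{approximating sequence} if each $(L_n,F_n,C)$ satisfies (A1)--(A2), and the differences $L_n-L$ and $F_n-F$ are smooth, vanish outside a fixed compact set, tend to $0$ in $C^1$, and have second derivatives that are bounded in $L^1$. The constant sequence is an example.

It is convenient to remove the drift. Put
\[
x=\sigma^{-1}\log z,\qquad \nu=\alpha/\sigma-\sigma/2,\qquad \kappa=r+\nu^2/2,\qquad \lambda=\sqrt{2\kappa},
\]
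and replace each payoff or value function $\varphi(z)$ by $e^{\nu x}\varphi(e^{\sigma x})$, keeping its name. By Girsanov's theorem we get an equivalent game, in which the state $X$ is a standard Brownian motion and the interest rate is $\kappa$. With $G_t$ the centered Gaussian density of variance $t$, let
\[
K_t\varphi=e^{-\kappa t}G_t*\varphi,\qquad \A\varphi=\tfrac12\varphi''-\kappa\varphi .
\]
Derivatives are taken in the sense of distributions, and $\varphi$ is \emph{harmonic} where $\A\varphi=0$.

The number $\lambda_0=\max(|\nu|,|\nu+\sigma|)$ is smaller than $\lambda$. Fix $\lambda_0<\lambda_1<\lambda_2<\lambda$, and put
\[
\omega(x)=M\cosh(\lambda_0x),\qquad \psi(x)=e^{-\lambda_1|x|},
\]
with $M$ so large that $\omega\ge1+|L|+|F|+|C|$. Then $K_t\omega=e^{-(\kappa-\lambda_0^2/2)t}\omega$ and $K_t\psi\le\psi$.

We sometimes use a second coordinate, $y=e^{2\lambda x}$, and write $\hat\varphi(y)=e^{\lambda x}\varphi(x)$. Then $\hat\varphi''$ is a positive multiple of $\A\varphi$, so harmonic functions become affine. If $\varphi=O(\omega)$, then $\hat\varphi(0+)=0$ and $\hat\varphi(y)=o(y)$ at infinity.

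\section{The value functions}\label{values}

\subsection{The discrete-time value}

Suppose the state is $x$, and each firm expects $w$ if nobody invests now. If the rival invests with probability $p$, investing gives $pC+(1-p)L$ and waiting gives $pF+(1-p)w$. Since $C<F$, this stage game has exactly one symmetric equilibrium. Its investment probability and value are
\[
p(x,w)=\frac{(L-w)^+}{(L-w)^++F-C},\qquad \Phi(x,w)=w-p(x,w)\,(w-F).
\]
If $w<L$, we also have $\Phi=pC+(1-p)L\le L$. It follows that
\begin{equation}\label{between}
\begin{gathered}
\Phi(x,w)\text{ lies between } w \text{ and } \ell(x),\\
\Phi(x,w)=w\iff w\ge L(x)\ \text{ or }\ w=F(x).
\end{gathered}
\end{equation}

The payoff of any strategy profile is bounded by $\omega$, and $K_t\omega\to0$ as $t\to\infty$. So the one-shot deviation principle applies. The symmetric (stationary) Markov perfect equilibria of $\Gamma_\Delta$ therefore correspond to the solutions of
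\begin{equation}\label{fix}
W=K_\Delta\Phi(\cdot,W),\qquad W\in\W:=\{W\in C(\R):|W|\le\omega\}.
\end{equation}
Each firm invests with probability $p(x,W(x))$, and the value is $\Phi(\cdot,W)$. Let $\mathcal E_\Delta(L,F)$ be the set of these values.

We give $\W$ the norm $\sup|W|/\cosh(\lambda x)$. It is a closed convex set, on which norm convergence is locally uniform convergence. The right side of \eqref{fix} is a continuous compact map of $\W$ into itself. By Schauder's theorem, $\mathcal E_\Delta(L,F)$ is not empty.

\subsection{The continuous-time value}

Write $\D\varphi(x)=\frac12(\varphi'(x-)+\varphi'(x+))$. A point where $V=L$ is a \emph{contact point}, and $\D(V-L)$ is the \emph{tilt} of $V$ there. The sign of the tilt is the same in the coordinates $z$, $x$ and $y$.

\begin{definition}\label{def}
A \emph{solution} is a continuous function $V=O(\omega)$ such that $m=\A V$ is a signed Radon measure and the following hold.
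\begin{itemize}
\item[(E1)] $V\ge L$ on $A^c$. On each preemption interval, either $V=F$ throughout (a \emph{race}) or $V\ge L$ throughout (a \emph{truce}). Let $S$ and $T$ be the unions of the closed race intervals and of the closed truce intervals.
\item[(E2)] Outside $S$, the measure $m$ is concentrated on $\{V=L\}$. It is nonnegative where $L>F$ and nonpositive where $L<F$.
\end{itemize}
The solution is \emph{reflecting} if in addition
\begin{itemize}
\item[(E3)] at each contact point in $T$, the tilt is zero if the point is interior, nonnegative if it is a left endpoint, and nonpositive if it is a right endpoint.
\end{itemize}
\end{definition}

Conditions (E1)--(E2) are the indifference conditions of the continuous-time game, see Proposition \ref{play}. Condition (E3) is the reflection law. At a contact point in $T$ the function $V-L$ has a local minimum. So either $V$ has a convex kink there, or $m$ has no atom there and the tilt is zero. In particular, $m\ge0$ on $T$.

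\subsection{The value with prescribed contact points}

We use the following \emph{maximum principle}. If $u=O(\omega)$ is continuous, $\eta\ge0$, and $\A u\ge0$ on $\{u>\eta\}$, then $u\le\eta$. Indeed, for $\varepsilon>0$ the function $u-\eta-\varepsilon\cosh(\lambda x)$ tends to $-\infty$ at both ends and is strictly convex where it is positive. So it has no positive maximum.

Fix a division of the preemption intervals into $S$ and $T$, and a finite set $Q\subset T$ of \emph{nodes}. There is a unique continuous function $V^Q=O(\omega)$ such that
\begin{itemize}
\item $V^Q=F$ on $S$, $V^Q=L$ on $Q$, and $V^Q\ge L$ on $A^c$,
\item outside $S\cup Q$, the measure $\A V^Q$ is nonpositive and concentrated on $A^c\cap\{V^Q=L\}$.
\end{itemize}
To construct it, use the coordinate $y$. On each component of the complement of $S\cup Q$, take the least concave function that dominates $\hat L$ on $A^c$ and at the finite endpoints of the component. Uniqueness follows from the maximum principle.

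\begin{definition}\label{reg}
A reflecting solution $V$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] It has finitely many contact points in $T$ and a kink at each of them. At those that are endpoints, the tilt is not zero.
\end{itemize}
In this case $V=V^Q$, where $Q$ is the set of these points. Let $b^*\in\R^d$ list the interior ones. For $b$ near $b^*$, let $V_b$ be the function $V^Q$ with the interior nodes moved to $b$, and put $\rho_i(b)=\D(V_b-L)(b_i)$.
\begin{itemize}
\item[(R2)] Either $d=0$, or $b^*$ is an isolated zero of $\rho$ with nonzero Brouwer degree.
\end{itemize}
\end{definition}

The functions $V_b$ are locally uniformly bounded, and harmonic on intervals of fixed length on both sides of each $b_i$. Hence they are uniformly Lipschitz there, and the maximum principle gives $|V_b-V_{b'}|\le c|b-b'|$. It follows that the derivatives $V_b'(b_i\pm)$, and so $\rho$, are Lipschitz in $b$.

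The next lemma gives a simple test for (R2).

\begin{lemma}\label{disp}
\begin{enumerate}
\item[(i)] Let $V_1=V^{Q_1}$ and $V_2=V^{Q_2}$ have the same $S$. Suppose the points of $Q_1\setminus Q_2$ and $Q_2\setminus Q_1$ are matched in pairs $y'<y''$, one point from each set. Suppose the intervals $[y',y'']$ lie in $T$ and contain no other nodes. On each of them, suppose that $\hat L$ is strictly concave, that $V_1,V_2\ge L$, and that the tilt at $y'$ is at least the tilt at $y''$. Here each tilt is computed in the coordinate $y$, for the function to which the node belongs. Then $Q_1=Q_2$.
\item[(ii)] If a reflecting solution satisfies (R1), and $\hat L$ is strictly concave near each of its interior contact points in $T$, then it is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u=\hat V_1-\hat V_2$. Outside the intervals $[y',y'']$, the function $u$ is convex where it is positive and concave where it is negative. So $|u|$ is convex on each component of their complement. Since $u(0+)=0$, it is nondecreasing on the first component.

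Consider a pair such that $|u|$ is nondecreasing just to the left of $y'$. By symmetry, let $y'\in Q_1$. Both $\hat V_i$ are affine on $[y',y'']$, so strict concavity gives $\hat V_2(y')>\hat L(y')$ and $\hat V_1(y'')>\hat L(y'')$. Hence $u(y')<0<u(y'')$, and $\hat V_2$ is affine near $y'$ and $\hat V_1$ is affine near $y''$. Therefore
\[
u'(y'-)+u'(y''+)=2\D\hat V_1(y')-2\D\hat V_2(y'')\ge2\hat L'(y')-2\hat L'(y'')>0 .
\]
As $u'(y'-)\le0$, the function $|u|$ has a positive slope to the right of $y''$. By induction this holds after the last pair, which contradicts $u(y)=o(y)$. So there are no pairs.

(ii) At an interior contact point, both one-sided slopes of $V-L$ are nonzero. So $V_b\ge L$ on fixed neighborhoods of these points when $b$ is near $b^*$. By (i), the vector of tilts in the coordinate $y$ is an injective function of $b$ near $b^*$. A continuous injection has odd local degree, by Borsuk's theorem. The components of $\rho$ differ from these tilts by positive continuous factors, which do not change the degree.
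\end{proof}

\subsection{Passing to the limit}

The next two lemmas are stated so that they also cover the auxiliary equations of Section \ref{game}.

\begin{lemma}\label{compact}
Let $\Delta_n\to0$ and $W_n=K_{\Delta_n}V_n$, where $V_n$ is Borel and $|V_n|\le\omega$. Suppose $V_n$ lies pointwise between $W_n$ and a function $\ell_n$ with $|\ell_n|\le\omega$ and $\int\psi\,d|\A\ell_n|\le c_0$. Put $m_n=(W_n-V_n)/\Delta_n$. Then
\begin{equation}\label{L1}
\int\psi\,|m_n|\,dx\le c_0,
\end{equation}
and on each compact set the $W_n$ have a Lipschitz constant that depends only on $c_0$. Along a subsequence, $W_n\to V$ locally uniformly, $m_n\,dx\to m=\A V$ vaguely, and
\begin{equation}\label{product}
\int\zeta\,W_n'\,m_n\,dx\to\int\zeta\,\D V\,dm\qquad\text{for all }\zeta\in C_c(\R).
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_n$. Since $V_n$ lies between $W_n$ and $\ell_n$,
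\[
\Delta|m_n|=|\ell_n-W_n|-|\ell_n-V_n|\le|\ell_n-K_\Delta\ell_n|+K_\Delta|\ell_n-V_n|-|\ell_n-V_n| .
\]
Integrate against $\psi$. The last two terms give a nonpositive total, because $K_\Delta$ is symmetric and $K_\Delta\psi\le\psi$. The first gives at most $c_0\Delta$, because $K_\Delta\ell_n-\ell_n=\int_0^\Delta K_t\A\ell_n\,dt$. This proves \eqref{L1}.

Iterating $W_n=K_\Delta W_n-\Delta K_\Delta m_n$ gives
\[
W_n=-R_n*m_n,\qquad R_n=\Delta\sum_{j\ge1}e^{-\kappa j\Delta}G_{j\Delta}.
\]
We claim that $|R_n|+|R_n'|\le ce^{-\lambda_2|x|}$. Let $\varepsilon=1-\lambda_2/\lambda$. From $\kappa t+x^2/2t\ge\lambda|x|$ we get
\[
e^{-\kappa t-x^2/2t}\le e^{-\lambda_2|x|}\,e^{-\varepsilon\kappa t-\varepsilon x^2/2t}.
\]
For $R_n$, compare the $j$th term with an integral over $[(j-1)\Delta,j\Delta]$. For $R_n'$, use $[j\Delta,(j+1)\Delta]$. Apart from the factor $ce^{-\lambda_2|x|}$, the sums are then bounded by
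\[
\int_0^\infty t^{-1/2}e^{-\varepsilon\kappa t}dt\qquad\text{and}\qquad\int_0^\infty|x|\,t^{-3/2}e^{-\varepsilon x^2/2t}dt .
\]
Both are finite and independent of $x\neq0$, which proves the claim. With \eqref{L1}, it gives the Lipschitz bound.

The $R_n$ are Riemann sums for the Green function $R(x)=e^{-\lambda|x|}/\lambda$ of $-\A$. So $R_n\to R$ locally uniformly, and $R_n'\to R'$ locally uniformly away from $0$. Choose a subsequence along which $m_n\,dx\to m$ vaguely. Since $\lambda_2>\lambda_1$, we get $W_n\to V=-R*m$. Thus $\A V=m$, and $\D V=-R'*m$ if we set $R'(0)=0$.

Finally, $R_n'$ is odd, so
\[
\int\zeta W_n'm_n\,dx=-\frac12\iint(\zeta(x)-\zeta(x'))\,R_n'(x-x')\,m_n(x)m_n(x')\,dx\,dx' .
\]
The kernel in this integral is uniformly small near the diagonal, and bounded by $ce^{-\lambda_2(|x|+|x'|)}$. It converges locally uniformly to the continuous function $(\zeta(x)-\zeta(x'))R'(x-x')$. By \eqref{L1} we may pass to the limit. Undoing the symmetrization gives \eqref{product}.
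\end{proof}

\begin{lemma}\label{reflect}
Consider a convergent subsequence as in Lemma \ref{compact}. Let $(L_n,F_n)$ be an approximating sequence, with stage values $\Phi_n$. Let $x_0\in\{L\ge F\}$ be a contact point such that $V\ge L$ near $x_0$. Suppose that on a fixed neighborhood of $x_0$,
\[
\Delta_nm_n=\mathbf 1_{J_n}\,\big(W_n-\Phi_n(\cdot,W_n)\big).
\]
\begin{enumerate}
\item[(i)] If $x_0\in A$ and $J_n=\R$, the tilt at $x_0$ is zero.
\item[(ii)] If $x_0\in A$ and $J_n=[s_n,\infty)$ with $s_n\to x_0$, the tilt is nonnegative.
\item[(iii)] If $x_0$ is the left endpoint of a preemption interval and $J_n=\R$, the tilt is nonnegative.
\end{enumerate}
In the mirror images of (ii) and (iii), the tilt is nonpositive.
\end{lemma}

\begin{proof}
Put $u_n=W_n-L_n$, $e_n=L_n-F_n$ and $u^-=\max(-u,0)$. Define
\[
f_n(x,u)=\frac{u^-\,(e_n+u)}{F_n-C+u^-},\qquad H_n(x,u)=\int_u^0f_n(x,v)\,dv .
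\]
Near $x_0$ we have $\Delta_nm_n=\mathbf 1_{J_n}f_n(\cdot,u_n)$, and $u_n^-\to0$ uniformly. Let $\zeta$ be smooth with small support, with $0\le\zeta\le1$ and $\zeta=1$ near $x_0$. The derivative of $x\mapsto H_n(x,u_n(x))$ is $\partial_xH_n-f_nu_n'$. Integration by parts gives
\begin{equation}\label{energy}
\int\zeta u_n'm_n\,dx=\frac1{\Delta_n}\int_{J_n}\big(\zeta\,\partial_xH_n+\zeta'H_n\big)dx+\frac{(\zeta H_n)(s_n)}{\Delta_n}.
\end{equation}
Here $H_n$ and $\partial_xH_n$ are evaluated at $(x,u_n(x))$. The last term occurs only in case (ii), and is then nonnegative for large $n$. By \eqref{product}, the left side tends to $\int\zeta\,\D(V-L)\,dm$.

We have $|H_n|+|\partial_xH_n|\le c(u_n^-)^2$. On a compact set where $L\ne F$, we also have $u_n^-\le c|f_n(\cdot,u_n)|$ for large $n$. Such a set contributes at most $c\sup u_n^-\int\psi|m_n|\,dx=o(1)$ to the integral term in \eqref{energy}. In cases (i) and (ii) this covers the whole integral. In case (iii) it covers the part containing $\zeta'$. The other part is then nonnegative, since
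\[
\partial_xf_n(x,v)=v^-\,\frac{e_n'\,(F_n-C+v^-)-(e_n+v)(F_n-C)'}{(F_n-C+v^-)^2}\ge0
\]
for $x$ near $x_0$, small $|v|$ and large $n$. Here we used $L(x_0)=F(x_0)$ and $L'(x_0)>F'(x_0)$.

Let $n\to\infty$, and then shrink the support of $\zeta$ to $x_0$. The product $m(\{x_0\})\,\D(V-L)(x_0)$ is zero in case (i) and nonnegative in the other cases. Since $V-L$ has a local minimum at $x_0$, either $m(\{x_0\})>0$ or the tilt is zero.
\end{proof}

\section{The stochastic game with short periods}\label{game}

\subsection{The limits of the equilibria}

We can now identify the limits.

\begin{theorem}\label{main}
Assume (A1)--(A2), and let $\Delta_n\to0$. All convergence below is locally uniform.
\begin{enumerate}
\item[(a)] Let $(L_n,F_n)$ be an approximating sequence, for instance the constant one, and let $V_n\in\mathcal E_{\Delta_n}(L_n,F_n)$. Then $(V_n)$ has a convergent subsequence, and every limit point is a reflecting solution.
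\item[(b)] Every regular reflecting solution is the limit of some $V_n\in\mathcal E_{\Delta_n}(L,F)$.
\item[(c)] Every reflecting solution is the limit of some $V_n\in\mathcal E_{\Delta_n}(L_n,F_n)$, for some approximating sequence $(L_n,F_n)$.
\end{enumerate}
\end{theorem}

In part (b) we use the fixed point index for continuous compact maps on relatively open subsets of a closed convex set \cite{Am,GD}. It is additive, invariant under homotopies without fixed points on the boundary, and multiplicative for product maps. It equals $1$ on the whole convex set, and a nonzero index implies that there is a fixed point.

\begin{proof}
We prove the three parts in turn.

\medskip\noindent
1. \emph{Every limit is a reflecting solution.}

For large $n$ the function $L_n-F_n$ has $2k$ zeros. So $\ell_n=\min(L_n,F_n)$ satisfies the bounds in Lemma \ref{compact}, and by \eqref{between} the lemma applies to the solutions $W_n$ of \eqref{fix}. Along a subsequence, $W_n\to V$ and $V_n=\Phi_n(\cdot,W_n)\to\Phi(\cdot,V)$. By \eqref{L1}, $\Phi(\cdot,V)=V$.

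Thus $V\ge L$ or $V=F$ at every point. On $A^c$ this gives $V\ge L$. On a preemption interval the two alternatives define disjoint relatively closed sets, so one of them holds throughout. This is (E1).

Near a point where $V>L$, we have $m_n=0$ for large $n$. Near a point where $V=L\neq F$, we have $(L-F)m_n\ge0$ for large $n$. This gives (E2). Lemma \ref{reflect} gives (E3).

\medskip\noindent
2. \emph{Every regular solution is a limit.}

Let $V^*$ be regular. Let $x_1,\dots,x_N$ be its contact points in $T$, of which the first $d$ are interior and form $b^*$. We will allow investment in $T$ only in small windows near these points, solve the restricted game, and place the windows so that the restriction does not bind.

Choose disjoint closed intervals $U_i$, centered at $x_i$ and disjoint from $S$. Take them so small that
\begin{itemize}
\item $L$ is $C^1$ on $U_i$, and $U_i\subset A$ for $i\le d$,
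\item on $U_i\cap T$, the function $V^*-L$ increases away from $x_i$ with slope bounded away from zero,
\item the harmonic function that equals $V^*$ at the ends of $U_i$ exceeds $L$ at $x_i$.
\end{itemize}
This is possible by (E3) and (R1). The last property holds because $V^*$ has a convex kink at $x_i$.

Let $B$ be the closed ball of radius $\beta$ around $b^*$. We choose small numbers $\beta$, $\delta$, $\varepsilon$ and $\Delta$, in this order. The constants $c$ do not depend on them.

\smallskip\noindent
\emph{Step 1: The restricted game.}
For $b\in B$, define the \emph{windows} $J_i=[b_i-\delta,b_i+\delta]$ for $i\le d$. For $i>d$, let $J_i\subset T$ be the closed interval of length $\delta$ with endpoint $x_i$.

Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $U_i$ for $i\le d$, and vanishes outside $T$ and on $U_i$ for $i>d$. Put
\[
\tilde\ell=(1-\chi)\ell+\chi(L-\delta),\qquad h=\tfrac12(L+\tilde\ell).
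\]
Change the rule $\Phi(x,w)$ as follows.
\begin{itemize}
\item On $T$ outside the windows, replace it by $w$.
\item On $J_i$ with $i\le d$, replace it by $\max(\Phi(x,w),L(x)-\delta)$.
\item \emph{Seed} every race interval. To seed an interval means that on its middle third, the rule is evaluated at $\min(w,h(x))$ instead of $w$.
\end{itemize}
Call the result $\Phi_b$, and put $\Psi_bW=K_\Delta\Phi_b(\cdot,W)$. We also consider the \emph{variants} of this map in which some windows are seeded and some others are \emph{closed}. On a closed window the rule is $w$. The map $\Psi_b$ itself counts as a variant.

In every variant, the rule lies between $w$ and $\tilde\ell(x)$. On a race interval, or a window that is not closed, it leaves $w$ fixed only if $w\ge L$ or $w=\tilde\ell$. On a seeded middle third it leaves only $w=\tilde\ell$ fixed. Each variant is a continuous compact map from $\W\times B$ to $\W$.

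The integral $\int\psi\,d|\A\tilde\ell|$ is bounded independently of $\delta$. So Lemma \ref{compact} applies to fixed points of the variants. By a \emph{limit} we now mean a limit $(V,b)$ of such fixed points and their parameters as $\Delta\to0$, for one variant. By compactness, an open condition on $(W,b)$ that holds for all limits of a family of fixed points holds for its members when $\Delta$ is small. Arguing as in part 1, every limit has these properties:
\begin{itemize}
\item $V=F$ on $S$, and $V\ge L$ on $A^c$.
\item On a window that is not closed, either $V\ge L$ throughout or $V=\tilde\ell$ throughout. The latter holds if the window is seeded.
\item Outside $S$ and the windows that are not closed, $\A V$ is nonpositive and concentrated on $A^c\cap\{V=L\}$.
\item Near $T$, the function $V$ has a Lipschitz constant independent of $\beta$ and $\delta$.
\end{itemize}

\smallskip\noindent
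\emph{Step 2: Counting the fixed points that touch $L$ in every window.}
Let $V$ be a limit. We have $V^*-V\le c(\beta+\delta)$ on $S$, on $A^c\cap\{V^*=L\}$, and on the windows that are not closed. Elsewhere $\A(V^*-V)\ge0$. By the maximum principle, $V\ge V^*-c(\beta+\delta)$ everywhere.

Suppose $J_i$ is closed, or $V>L$ on $J_i$. Then $\A V\le0$ on $U_i$, so $V+c(\beta+\delta)$ dominates the harmonic interpolation of $V^*$ there. Hence $V-L\ge c_1$ on $J_i$, where $c_1>0$ does not depend on the small numbers $\beta$ and $\delta$. Consequently, on each window exactly one of the following holds:
\[
\min_{J_i}(V-L)\ge c_1,\qquad \min_{J_i}(V-L)=0,\qquad V=\tilde\ell .
\]
Take $\varepsilon$ smaller than $c_1$, and smaller than the minimum of $L-h$ on the middle thirds of the windows. The conditions
\begin{align*}
O_i^+&:\ \min_{J_i}(W-L)>\varepsilon, &
O_i^0&:\ \big|\min_{J_i}(W-L)\big|<\varepsilon,\\
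O_i^-&:\ W<h\text{ on the middle third of }J_i
\end{align*}
define disjoint open sets of pairs $(W,b)$. For small $\Delta$, every fixed point of every variant lies in one of the three. It lies in $O_i^+$ if $J_i$ is closed, and in $O_i^-$ if $J_i$ is seeded.

Fix $b=b^*$. For disjoint sets of indices $I^+$ and $I^-$, consider
\[
O=\bigcap_{i\in I^+}O_i^+\ \cap\ \bigcap_{i\in I^-}O_i^- .
\]
On the closure of $O$, the map $\Psi_{b^*}$ agrees with the variant that closes the windows in $I^+$ and seeds those in $I^-$. All fixed points of that variant lie in $O$. So $\Psi_{b^*}$ has index $1$ on $O$. By inclusion and exclusion, its index on $O^0=\bigcap_iO_i^0$ is
\begin{equation}\label{index}
\sum_{I^+,I^-}(-1)^{|I^+|+|I^-|}=(1-1-1)^N=(-1)^N .
\end{equation}

\smallskip\noindent
\emph{Step 3: Locating the contact points.}
Let $(V,b)$ be a limit of fixed points of $\Psi_b$ in $O^0$, and put $u=V-L$. Then $u$ has minimum $0$ on each window, so $|V-V_b|\le c\delta$ on the windows. By the maximum principle, this holds everywhere.

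On the components of $(U_i\cap T)\setminus J_i$, both $V$ and $V_b$ are harmonic, so their derivatives differ by at most $c\delta$. On these components, $u$ therefore increases away from the window with slope at least a constant $c_2>0$. Since also $|V-V^*|\le c(\beta+\delta)$, we have $u>0$ on $T$ outside the windows. Note that $V$ is harmonic on $U_i\cap\{u>0\}$, so $|u''|\le c$ there.

Let $i\le d$, and let $x'$ be the first zero of $u$ in $J_i$. Then $u'(x'-)\le-c_2/2$. If $x'$ is not the right end of $J_i$, Lemma \ref{reflect} gives $u'(x'+)\ge c_2/2$. The lemma applies because $V\ge L$ on $J_i$, so that the maximum with $L-\delta$ is eventually inactive. As $\delta$ is small, $u$ cannot return to zero within $J_i$. So $x'$ is the only zero in $J_i$, and
\[
|\D u(x')-\rho_i(b)|\le c_3\delta
\]
for a constant $c_3$. By Lemma \ref{reflect}, a positive tilt forces $x'$ to be the left end of $J_i$, and a negative tilt forces it to be the right end. Define
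\[
g_i(W,b)=(W-L)(b_i+\delta)-(W-L)(b_i-\delta).
\]
We have shown that
\begin{equation}\label{sign}
|\rho_i(b)|>c_3\delta\ \Longrightarrow\ g_i(V,b)\,\rho_i(b)>0 .
\end{equation}
Moreover, if $g_i(V,b)=0$, then $u>0$ at both ends of $J_i$.

Now let $i>d$, say $J_i=[a,a+\delta]$ with $a=x_i$. We claim that $u(a+\delta)>0$. Suppose not, and put $u^*=V^*-L$. By the mirror image of Lemma \ref{reflect}(ii),
\[
-u'((a+\delta)-)\ \ge\ u'((a+\delta)+)\ \ge\ (u^*)'(a+)-c(\beta+\delta).
\]
Follow $u$ to the left of $a+\delta$, using $|u''|\le c$ as long as $u>0$, and compare with $u^*$. For all $t>0$ below a bound independent of $\beta$ and $\delta$, we get
\[
u^*(a-t)\ \ge\ t\,(u^*)'(a+)-ct^2-c(\beta+\delta).
\]
But $(u^*)'(a+)>-(u^*)'(a-)$ by (E3) and (R1). So the inequality fails for a fixed small $t$, once $\beta$ and $\delta$ are small. This proves the claim.

\smallskip\noindent
\emph{Step 4: Placing the windows.}
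By (R2) we may assume that $b^*$ is the only zero of $\rho$ in $B$, and that $\max_i|\rho_i|>c_3\delta$ on $\partial B$. On the set of pairs $(W,b)\in O^0$ with $b$ in the interior of $B$, consider the homotopy
\[
(W,b)\mapsto\big(\Psi_bW,\ b-(1-t)g(W,b)-t\rho(b)\big),\qquad 0\le t\le1 .
\]
For small $\Delta$ it has no fixed point on the boundary of this set. Step 2 excludes the boundary of $O^0$, and \eqref{sign} excludes $b\in\partial B$.

At $t=1$ all fixed points have $b=b^*$. So we can deform $\Psi_b$ to $\Psi_{b^*}$, through $\Psi_{b^*+s(b-b^*)}$, without changing them. By \eqref{index} and the product rule, the index is $(-1)^N\deg(\rho,B,0)\ne0$. Hence for every small $\Delta$ there is a pair $(W,b)\in O^0$ with $W=\Psi_bW$ and $g(W,b)=0$. If $d=0$, this follows directly from \eqref{index}.

By Step 3, each limit of these pairs has $V>L$ on the closure of $T\setminus\bigcup_iJ_i$. It also has $V\ge L$ on the windows and $V=F$ on $S$. So for small $\Delta$ none of the three changes in Step 1 is active, and $W$ solves \eqref{fix}. The limits of the corresponding equilibrium values are within $c(\beta+\delta)$ of $V^*$. Since $\beta$ and $\delta$ can be arbitrarily small, the distance from $V^*$ to $\mathcal E_\Delta(L,F)$ tends to zero.

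\medskip\noindent
3. \emph{Every reflecting solution is a limit for perturbed payoffs.}

We approximate a reflecting solution $V$ by regular solutions for nearby payoffs. We use the coordinate $y$ and drop the hats. Then $V$ is convex on each truce interval.

Let $\Sigma\subset\{V=L\}$ be the support of the restriction of $m$ to $T$. Given $\varepsilon>0$, choose a finite set $Q\subset\Sigma$ that contains the first and last point of $\Sigma$ in each closed truce interval. Choose it so that $V'$ varies by at most $\varepsilon$ on each open gap between consecutive points of $Q$ in the same interval. Replace $V$ by its chord on each gap, and call the result $\tilde V$.

Then $0\le\tilde V-V\le c\varepsilon$, and on $T$ the measure $\tilde V''$ is concentrated on $Q$. Since $Q\subset\Sigma$, the function $\tilde V$ has a kink at every point of $Q$. The tilts at endpoints still satisfy (E3). The tilt $t_q$ at an interior point $q\in Q$ is bounded by the variation of $V'$ on the adjacent gaps. So $|t_q|\le2\varepsilon$, and $\sum_q|t_q|$ is bounded independently of $\varepsilon$. We now change the payoffs in three steps.

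\begin{itemize}
\item Change $F$ by a small smooth function near the endpoints of the truce intervals. Near an endpoint outside $Q$, raise $F$ so that the interval shrinks slightly. Near an endpoint in $Q$ with zero tilt, lower $F$ so that this point becomes interior. In the latter case both one-sided slopes of $\tilde V-L$ are nonzero, so $\tilde V$ is affine and strictly above $L$ on the added strip.
\item At each point $q\in Q$ that is now interior, add to $L$ the function
\[
\zeta\Big(\frac{y-q}{s}\Big)\big(t_q(y-q)-c_4(y-q)^2\big).
\]
Here $\zeta$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near $0$, the constant $c_4$ exceeds $|L''|$ near $T$, and $s$ is small. The new $L$ is strictly concave near $q$, and the tilt is now zero. We still have $L\le\tilde V$, because on the side where $t_q(y-q)>0$, the slope of $\tilde V-L$ at $q$ had absolute value at least $2|t_q|$. The $C^1$ norm of the added function and the $L^1$ norm of its second derivative are $O(|t_q|+s)$.
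\item Subtract from $L$ a nonnegative smooth function that is positive exactly on the original open truce intervals with $Q$ removed.
\end{itemize}

The first and third changes can be made arbitrarily small in $C^2$. For small $\varepsilon$ the new payoffs satisfy (A1)--(A2), since $C<L$ near $T$. For these payoffs, $\tilde V$ is a reflecting solution whose contact points in the closed truce intervals are exactly the points of $Q$. It satisfies (R1), and it is regular by Lemma \ref{disp}(ii). As $\varepsilon\to0$, with $s$ small enough, the new payoffs form an approximating sequence. Apply part 2, and let $\varepsilon$ tend to zero slowly enough with $n$.
\end{proof}

The reflection law has a mechanical reading. In discrete time, the continuation value dips slightly below $L$ near a contact point. The rival then invests with a probability roughly proportional to the depth of the dip. If we think of demand as time, this acts on $V-L$ like a stiff spring, and \eqref{energy} says that the spring returns the energy it receives. The continuous-time conditions (E1)--(E2) only require the spring to push upwards.

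\subsection{The outcome of the game}

The solution in which every preemption interval is a race has $T=\emptyset$. It is regular, so it is always a limit. We now show that play converges along with the values, for this solution and more generally.

Let $V$ be a solution with $V>L$ at the endpoints of its truce intervals. Then $\mu=m/(L-F)$ is a nonnegative Radon measure on $\R\setminus S$. Let $l_t^x$ be the local time of $X$ and $\tau_S$ the hitting time of $S$. Put
\[
\Lambda_t=\int l_t^x\,\mu(dx)\quad\text{for }t<\tau_S,\qquad \Lambda_t=\infty\quad\text{for }t\ge\tau_S .
\]
From $\tau_S$ on we use \cite[Proposition 3.1]{RS}. It states that in a subgame in which $\{L>F\}$ is entered immediately, the intensities $\mathbf 1_{\{L>F\}}(L-F)/(L-C)$ form an equilibrium with payoff $F$.

\begin{proposition}\label{play}
Assume (A1)--(A2), and let $V$ be a solution with $V>L$ at the endpoints of its truce intervals.
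\begin{enumerate}
\item[(i)] Let each firm invest with cumulative hazard $\Lambda$ before $\tau_S$, and use the above intensity from $\tau_S$ on. From every initial state, this is an equilibrium of the continuous-time game with value $V$.
\item[(ii)] Suppose $V_n\in\mathcal E_{\Delta_n}(L,F)$ converge to $V$ as $\Delta_n\to0$, and let $p_n$ be the investment probabilities. Then $p_n\to\mathbf 1_S(L-F)/(L-C)$ locally uniformly, and for every $t>0$,
\[
\prod_{j\Delta_n\le t}\big(1-p_n(X_{j\Delta_n})\big)\to e^{-\Lambda_t}\quad\text{in probability}.
\]
If $X_0$ is not in the interior of $S$, the probability of a simultaneous investment by time $t$ tends to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Outside $S$ we have $m=(V-F)\mu$. By the It\^o--Tanaka formula,
\[
e^{-\kappa t-\Lambda_t}V(X_t)+\int_0^te^{-\kappa s-\Lambda_s}F(X_s)\,d\Lambda_s
\]
is a local martingale before $\tau_S$. It is bounded by $c\sup_te^{-\kappa t}\omega(X_t)$, which is integrable. Since $V\ge L$ outside $S$ and $V=F$ on $S$, no investment time gives more than $V(X_0)$ against this rival. Any plan that invests before $\tau_S$ only where $V=L$ gives exactly $V(X_0)$. The proposed strategy is such a plan.

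(ii) The first claim holds because $p_n\to p(\cdot,V)$. Outside $S$, we have $p_n=0$ eventually near each point where $V>L$, and $p_n/\Delta_n=m_n/(W_n-F)$ near each contact point. So $p_n\,dx/\Delta_n\to\mu$ vaguely on $\R\setminus S$.

For $0\le\zeta\in C_c(\R\setminus S)$, put
\[
Y_n=\sum_{0<j\Delta_n\le t}(\zeta p_n)(X_{j\Delta_n}),\qquad Y=\int l_t^x\,\zeta(x)\,\mu(dx).
\]
By the Markov property,
\[
E[Y^2]=2\iint\!\!\iint_{0<s<s'<t}G_s(x-X_0)\,G_{s'-s}(x'-x)\,ds\,ds'\,(\zeta\mu)(dx)\,(\zeta\mu)(dx').
\]
The same formula gives $E[Y_nY]$ and the off-diagonal part of $E[Y_n^2]$, with Riemann sums for one or both time integrals, and $p_n\,dx/\Delta_n$ for the corresponding copies of $\mu$. Since $G_s\le s^{-1/2}$, the Riemann sums converge uniformly in $(x,x')$ to a continuous function. The diagonal part is at most $\sup(\zeta p_n)E[Y_n]\to0$. Hence $Y_n\to Y$ in $L^2$.

On $\{t<\tau_S\}$ the path stays in a compact subset of $\R\setminus S$, where $p_n\to0$ uniformly. This gives the convergence of the product there. On $\{t>\tau_S\}$ the path spends an interval of time in the interior of $S$, so the product tends to $0$. Convergence in probability is not affected by the change of measure in Section \ref{model}.

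Finally, a first investment at state $x$ is simultaneous with probability $p_n(x)/(2-p_n(x))$. In the limit the game ends no later than $\tau_S$. The limit of $p_n$ is continuous and vanishes outside the interior of $S$, which proves the last claim.
\end{proof}

Part (i) does not use (E3). This is why continuous time admits too many equilibria.

\subsection{The case with costly delay}

Suppose that on the preemption intervals a short delay lowers the leader's expected discounted payoff. In the original variables this means
\begin{equation}\label{costly}
\tfrac12\sigma^2z^2L''+\alpha zL'-rL<0\quad\text{on }A .
\end{equation}

\begin{corollary}\label{finite}
Assume (A1), (A2) and \eqref{costly}. Then there are at most $3^k$ reflecting solutions. If all of them satisfy (R1), then $\mathcal E_\Delta(L,F)$ converges to this finite set in the Hausdorff distance as $\Delta\to0$.
\end{corollary}

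\begin{proof}
On a closed truce interval, $\hat V-\hat L$ is strictly convex and nonnegative, so it has at most one zero. Label each preemption interval as a race, a truce with a kink, or a truce without a kink. A reflecting solution equals $V^Q$, where $Q$ is its set of kinks in $T$.

Take two reflecting solutions with the same labels. If their nodes in some interval differ, (E3) gives a nonnegative tilt at the left node and a nonpositive tilt at the right node. By Lemma \ref{disp}(i), the two solutions coincide. The last statement follows from Lemma \ref{disp}(ii) and Theorem \ref{main}(a) and (b).
\end{proof}

We give an example in which all three labels occur. In the model of \cite{DS}, take $r=\sigma=1$ and $\alpha=0$. Let the investment cost and both profit rates be $1$, the imitation cost $3/4$, and the monopoly benefit $7/4$. We add one feature: the follower loses $Z/2$ per unit of time until it invests. The follower then invests when demand reaches $1$. In the original variables,
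\[
C=z-1,\qquad L=z-1+\tfrac74z(1-z)^+,\qquad F=z-\tfrac34+\tfrac34\big((1-z)^+\big)^2 .
\]
The harmonic functions are spanned by $z^2$ and $1/z$. For $z\le1$ we have $L-F=\frac52(z-\frac12)(\frac45-z)$, so $A=(\frac12,\frac45)$ and (A1)--(A2) hold. The left side of \eqref{costly} is $1-\frac{11}4z$, which is negative on $A$.

The race is one regular solution. A second is the function $V_0$ that equals $z^2/4$ for $z\le2$ and $z-1$ for $z\ge2$. It lies strictly above $L$ on $(0,1]$. Indeed, on this interval $L/z^2$ increases up to $z=\frac8{11}$ and decreases afterwards, with maximum $\frac9{64}$.

For $b\in[\frac12,\frac8{11}]$, let $V_b=V^{\{b\}}$ with $S=\emptyset$. On $(0,b]$ we have $V_b(z)=L(b)z^2/b^2$. So $V_b'(b-)\le L'(b)$, with equality only at $b=\frac8{11}$. Now consider the right derivative, which is continuous in $b$.
\begin{itemize}
\item At $b=\frac8{11}$ we have $V_b'(b+)>L'(b)$. Otherwise concavity of $\hat V_b$ to the right of $b$ would give $V_b(2)\le\frac9{64}\cdot4<L(2)$.
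\item At $b=\frac12$ we have $V_b'(b+)<L'(b)$. Otherwise $V_b$ would dominate the harmonic tangent $\frac7{12}z^2-\frac5{48z}$ on $A$. This tangent exceeds $V_0$ at $z=\frac45$, whereas $V_b\le V_0$ by the maximum principle.
\end{itemize}
Let $b_0\in(\frac12,\frac8{11})$ be the largest point where $V_b'(b+)=L'(b)$. For $b\in[b_0,\frac8{11}]$, strict concavity of $\hat L$ gives $V_b>L$ on $[\frac12,\frac45]\setminus\{b\}$. So $V_b$ is a solution, and by Proposition \ref{play}(i) it is the value of a symmetric Markov equilibrium in continuous time. In it, the firms invest at a rate proportional to the local time of demand at $b$, and play a war of attrition at high demand.

The tilt of $V_b$ is negative at $b_0$ and positive at $\frac8{11}$. It therefore vanishes at some $b^*$ in between, and $V_{b^*}$ is reflecting and satisfies (R1). By Corollary \ref{finite},
\[
\mathcal E_\Delta(L,F)\ \longrightarrow\ \{\text{the race},\ V_{b^*},\ V_0\}.
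\]
Thus exactly one member of the continuum $(V_b)$ survives. Numerically, the continuum runs from $b\approx0.664$ to $b\approx0.727$, and $b^*\approx0.696$.

\subsection{The case with two alternative technologies}

We return to the payoffs of \cite{DS}, in which the follower loses nothing while it waits. Here we need neither (A2) nor the restriction to Markov strategies.

\begin{corollary}\label{DScor}
For the payoffs of Dahl and Stokkereit, each game $\Gamma_\Delta$ has exactly one symmetric subgame perfect equilibrium. As $\Delta\to0$, its value converges locally uniformly to
\[
V(z)=\sup_\tau E_z\big[e^{-r\tau}\min(L,F)(Z_\tau)\big].
\]
\end{corollary}

\begin{proof}
Since $F$ is an average of optimal stopping values, $K_\Delta F\le F$. Consider a symmetric subgame perfect equilibrium. Let $v_j$ be its value at date $j\Delta$, and let $w_j=e^{-\kappa\Delta}E_j[v_{j+1}]$, where $E_j$ conditions on the history. Then $v_j=\Phi(X_{j\Delta},w_j)$. With $F_j=F(X_{j\Delta})$, property \eqref{between} gives
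\[
(v_j-F_j)^+\le(w_j-F_j)^+\le e^{-\kappa\Delta}E_j\big[(v_{j+1}-F_{j+1})^+\big].
\]
Iterating, we find $w_j\le F_j$.

On $\{w\le F\}$ the function $\Phi(x,\cdot)$ is $1$-Lipschitz. Its derivative is $1$ for $w>L$, and it is $(L-C)(F-C)/(L+F-C-w)^2\in[0,1]$ for $w<\ell$. So two equilibria satisfy $|v_j-\tilde v_j|\le e^{-\kappa\Delta}E_j|v_{j+1}-\tilde v_{j+1}|$, and they coincide. A Markov equilibrium exists by \eqref{fix}.

The function $L-F$ is piecewise analytic, and negative for small and large demand. So $\ell$ is piecewise $C^2$, and Lemma \ref{compact} applies. As in part 1 of the proof of Theorem \ref{main}, every limit satisfies $\Phi(\cdot,V)=V$. Since $W_n\le F$, we get $\ell\le V\le F$, $\A V\le0$, and $\A V=0$ on $\{V>\ell\}=\{V>L\}$. Hence $\hat V$ is the least nonnegative concave majorant of $\hat\ell$. By \cite{DK}, this characterizes the stated optimal stopping value.
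\end{proof}

This answers the question in \cite{DS} for firms that behave symmetrically. Under (A2), Proposition \ref{play} describes their limiting play. Every preemption interval is a race, with the intensity used in \cite{DS}. Outside these intervals neither firm takes the patient role. Instead, on the interior of $\{V=L<F\}$ each firm invests at the rate
\[
\frac{rL-\alpha zL'-\frac12\sigma^2z^2L''}{F-L}.
\]
This is an equilibrium of the kind constructed directly in continuous time in \cite{StegS,ST}.

\section{Conclusion}\label{conclusion}

We have studied symmetric Markov equilibria of a duopoly with several preemption intervals, when decisions are taken at short intervals of time. Under (A1)--(A2), their limits satisfy the continuous-time indifference conditions and a reflection law. Every regular function with these properties is a limit, and the remaining ones are limits after a vanishing perturbation of the payoffs.

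The full preemption equilibrium always passes this test. Equilibria in which the firms randomize at an interior point of a truce pass it only if the value is reflected there at equal angles. When delay is costly on the $k$ preemption intervals, at most $3^k$ limits remain, even if the continuous-time game has a continuum of equilibria.

\end{document}
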